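# How Much Validation Data Does Modified Natural Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified natural gradient descent trains a wide network only along those eigendirections of the neural tangent kernel that pass a test, and in practice the test is evaluated on a validation set. We ask how large this set must be when the test is repeated during training. We study infinitely wide ReLU networks of any depth, with $N$ training points and $n$ validation points on the sphere $S^d$. With label noise and $d\ge2$, the method memorizes the validation set whenever $n\le N/\mathrm{polylog}\,N$, and it is then inconsistent at every stopping time. This threshold for memorization is sharp up to logarithms. Without noise, the method is consistent once $n$ exceeds $1+N^{1-3/d}$ by a polylogarithmic factor. For $d\ge6$ and $n$ below $N^{1-3/d-O(1/d^2)}$, however, its validation loss tends to zero while the network never leaves its initialization. The main tool is a delocalization theorem for eigenvectors of the kernel matrix, valid up to index $N/\mathrm{polylog}\,N$.

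## 1 Introduction

In the infinite width limit, natural gradient descent (NGD) removes the training residual at the same speed in every eigendirection of the neural tangent kernel (NTK). Yu, Lu and Chen [1] proposed Modified NGD, which switches a direction off when training along it would raise the risk. The risk is unknown, so their experiments estimate it from 64 validation points, against 256 training points. The set of preserved directions changes from epoch to epoch.

This raises a question: **how large must the validation set be?** A modest one might seem enough. Validation labels never enter the gradient, and each direction can move only from its initial value toward the value dictated by the training set.

We show that the validation set must grow with the training set, and often almost as fast. This holds even when both sets come from the same distribution. Put

$$\gamma_d=\Big(1-\frac3d\Big)\frac{d^2+d}{d^2+d+6}.$$

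Up to powers of $\log N$, our results are as follows.

| Labels | Validation size | Behavior of Modified NGD |
|---|---|---|
| noisy, $d\ge2$ | $n\ll N$ | validation loss tends to $0$; inconsistent at every stopping time |
| noisy, $d\ge2$ | $n\gg N$ | validation loss is asymptotically at least the Bayes risk |
| noiseless, $d\ge6$ | $n\ll N^{\gamma_d}$ | validation loss tends to $0$; the network stays at its initialization |
| noiseless, $d\ge2$ | $n\gg 1+N^{1-3/d}$ | consistent |

For $d=10$, the two noiseless exponents are about $0.664$ and $0.7$.

The failure comes from a race. The leading directions carry the signal and need a training time of order one. The remaining directions are individually tiny, but they are numerous, and the test selects those that agree with the validation residual. Together they fit the validation set in time $o(1)$. Afterwards a full step along a leading direction would spoil this fit, so that direction is switched off permanently.

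## 2 Related Work

We use the linearized description of wide networks [2, 3] and the natural gradient of [4]. The algorithm and its solution for a fixed set of directions are due to [1]. The theory in [1] assumes that the test is evaluated once, on the true distribution. For Gaussian designs with bounded signal-to-noise ratio, Kim et al. [5] proved that cutting small eigenvalues is optimal up to constants among monotone spectral filters. The filters studied here are neither monotone nor independent of the labels.

Feng and Simon [6] and Bao et al. [7] gave upper bounds on the cost of tuning many hyperparameters. Lorraine et al. [8] observed memorization of validation sets in experiments. The idea that many weak random directions, selected on a holdout set, can jointly overfit it comes from the attacks of Blum and Hardt [9] and Dwork et al. [10]. There an analyst constructs independent directions. Here they are the dependent eigenvectors of a kernel matrix, and the overfitting also prevents the signal from being learned. We know of no earlier bound, in either direction, on the validation size needed by Modified NGD.

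The leading spectral asymptotics of deep ReLU kernels were obtained by Bietti and Bach [11], whose endpoint expansion we follow. Norm comparisons such as (4) below are standard [12], and variance bounds related to Lemma 2 appear in [13]. Our delocalization theorem adapts an idea from the weakly disordered Anderson model: eigenfunctions concentrate on a thin frequency shell and must therefore spread in space. This idea is due to Schlag, Shubin and Wolff [14]. Black, Drogin and Hernández [15] developed it into $\ell^p$ estimates.

## 3 Preliminaries

### 3.1 Problem Setup

Fix $d\ge2$ and $\sigma\ge0$. Inputs are uniform on $S^d$, and labels are $y=f^\star(x)+\sigma\xi$ with independent standard Gaussian $\xi$. We draw a training set $(x_j,y_j)_{j\le N}$ and an independent validation set $(z_j,y'_j)_{j\le n}$. Throughout, $N\to\infty$ and $n=n(N)\to\infty$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of the uniform probability measure. Subscripts $X$ and $Z$ denote averages over the training and validation sets. The validation loss is $\hat{\mathcal R}(f)=\|f-y'\|_Z^2$. A predictor $f$ is *consistent* if $\|f-f^\star\|=o_P(1)$.

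The network is $f_\theta(x)=f_0(x)+\mathbf J(x)(\theta-\theta_0)$. The initial function $f_0$ is a centered Gaussian process independent of the data, and $g=f_0-f^\star$ is the initial error. The NTK $K(x,x')=\mathbf J(x)\mathbf J(x')^\top$ and the covariance of $f_0$ are rotation invariant.

Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$. This space has dimension $D_\ell\asymp(1+\ell)^{d-1}$ and an orthonormal basis with $\sum_mY_{\ell m}(x)^2=D_\ell$. On it, $K$ has eigenvalue $\mu_\ell$ and the covariance of $f_0$ has eigenvalue $\nu_\ell$. The reproducing kernel Hilbert space $\mathcal H$ of $K$ has norm $\|h\|_{\mathcal H}^2=\sum_\ell\|\Pi_\ell h\|^2/\mu_\ell$.

Constants in $\lesssim$ and $\asymp$ do not depend on $N$ or $n$. We write $A\prec B$ if $A=O_P(B\log^CN)$, with an exponent $C$ depending only on $d$.

### 3.2 Natural Gradient Descent

Write the kernel matrix as $\mathbf K=\sum_i\lambda_i^2u_iu_i^\top$, with decreasing eigenvalues and any eigenbasis determined by the training inputs. Put $\hat\mu_i=\lambda_i^2/N$, and let $\phi_i\in\mathcal H$ be the minimum norm interpolant of $\sqrt N u_i$. Then

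$$\langle\phi_i,\phi_j\rangle_X=\mathbf 1_{i=j},\qquad \langle h,\phi_i\rangle_X=\hat\mu_i\langle h,\phi_i\rangle_{\mathcal H}\quad(h\in\mathcal H).\tag{1}$$

Set $a_i=\langle f_0-y,\phi_i\rangle_X$ and $w_i=a_i\phi_i$. Ordinary NGD converges to $f_0-\sum_iw_i$. Note that $\sum_ia_i^2=\|f_0-y\|_X^2=O_P(1)$.

### 3.3 Modified Natural Gradient Descent

The iterates have the form

$$f_t=f_0-\sum_is_i(t)w_i,\qquad s_i(t)=1-r_i(t),\qquad r_i(0)=1.$$

Let $e_t=f_t-y'$ be the validation residual. The gain from completing the training of direction $i$ is

$$G_i(t)=\hat{\mathcal R}(f_t)-\hat{\mathcal R}(f_t-r_iw_i)=2r_i\langle e_t,w_i\rangle_Z-r_i^2\|w_i\|_Z^2.\tag{2}$$

If $G_i(t)\ge0$, the direction is *preserved* and $r_i(t+1)=(1-\eta_t)r_i(t)$. Otherwise it is *cut* and $r_i(t+1)=r_i(t)$. Each $r_i$ is monotone, so the limit $f_\infty$ exists.

This is the criterion of [1, Corollary 2], evaluated on the validation set at the current iterate. To see this, let $\alpha$ be the current training residual and $v_i$ the $i$th right singular vector of the Jacobian. That criterion cuts $i$ when

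$$\frac{q_i}{\lambda_i^2}-\frac{2l_i}{\lambda_i\,\alpha^\top u_i}-\frac1N>0,\qquad q_i=\|\mathbf Jv_i\|_Z^2-\frac{\lambda_i^2}N,\quad l_i=\langle e_t,\mathbf Jv_i\rangle_Z-\frac{\lambda_i\alpha^\top u_i}N.$$

Since $r_iw_i=(\alpha^\top u_i)\mathbf Jv_i/\lambda_i$, the left side times $(\alpha^\top u_i)^2$ equals $-G_i(t)$.

**Definition 1.** Learning rates $\eta_t\in(0,1]$ are *admissible* if $\sum_t\eta_t=\infty$ and

$$\hat{\mathcal R}(f_{t+1})\le\hat{\mathcal R}(f_t)-\frac{\eta_t}2\sum_iG_i(t)_+.\tag{3}$$

If $\eta_t\le1/N$, then $f_{t+1}$ is a convex combination of $f_t$ and the functions $f_t-r_iw_i$ with $i$ preserved, so (3) holds. Hence every sufficiently fine discretization of the flow in [1] is admissible. So is halving the rate at each step, from any fixed starting value, until (3) holds. All results below hold simultaneously for all admissible rates, which may depend on the data.

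## 4 Main Results

### 4.1 Delocalization of the training directions

We make two assumptions.

**Assumption 1.** All $\mu_\ell$ are positive. As $\ell\to\infty$, $\mu_\ell=c_K\ell^{-d-1}(1+O(1/\ell))$ with $c_K>0$, and $\nu_\ell\asymp\ell^{-d-3}$.

**Assumption 2.** $f^\star\in\mathcal H$.

The Supplementary Material verifies Assumption 1 for fully connected ReLU networks of any depth with Gaussian weights and biases. Under it, $\mathcal H$ is the Sobolev space $H^{(d+1)/2}(S^d)$, and $\mathbf K$ is almost surely invertible. Moreover,

$$\mathcal N(\tau):=\sum_\ell\frac{D_\ell\mu_\ell}{\mu_\ell+\tau}\asymp\tau^{-d/(d+1)}\qquad(0<\tau\le1).$$

For positive weights $m_\ell$, put $\|h\|_m^2=\sum_\ell m_\ell\|\Pi_\ell h\|^2$.

**Lemma 1.** Suppose that $0<\delta\le1$, $\delta\le\min_\ell m_\ell\le3$, and $\sum_\ell D_\ell/m_\ell\le N\delta/\log^2N$. For large $N$, with probability at least $1-N^{-2}$,

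$$|\langle h,h'\rangle_X-\langle h,h'\rangle|\le\tfrac14\|h\|_m\|h'\|_m\qquad\text{for all }h,h'.$$

The proof is in the Supplementary Material. Apply the lemma with $\delta=1$ and $m_\ell=1+\tau_*/\mu_\ell$, where $\tau_*=(N/\log^3N)^{-(d+1)/d}$. From now on we work on the resulting event,

$$\big|\|h\|_X^2-\|h\|^2\big|\le\tfrac14\big(\|h\|^2+\tau_*\|h\|_{\mathcal H}^2\big)\qquad(h\in\mathcal H).\tag{4}$$

Together with (1), this gives

$$\Big\|\sum_ic_i\phi_i\Big\|^2\le\sum_ic_i^2\Big(2+\frac{\tau_*}{\hat\mu_i}\Big),\qquad\text{and}\qquad \tfrac35\le\|\phi_i\|^2\le3\ \text{ if }\hat\mu_i\ge\tau_*.\tag{5}$$

**Theorem 1.** Let $N^{d/(d+1)}\le k\le N/\log^5N$, $\tau=k^{-(d+1)/d}$, and $p=2(d+1)/(d-1)$. For a sufficiently large constant $B$, put $I=\{i:\tau/B\le\hat\mu_i\le B\tau\}$. With probability tending to one:

1. $\sum_{i\in I}\phi_i(z)^2\asymp k$ for every $z\in S^d$, and $|I|\asymp k$.
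2. For every $i\in I$, $\ \|\phi_i\|_{L^p}^2\lesssim k^{2/(d+1)}\,(k/N)\log^5N$.
3. For every $i\in I$, the degrees with $\frac12\le\hat\mu_i/\mu_\ell\le2$ contribute at least $\frac12$ to $\sum_\ell\|\Pi_\ell\phi_i\|^2$.

*Proof.* Let $T$ and $\hat T$ be the operators on $\mathcal H$ with quadratic forms $\|h\|^2$ and $\|h\|_X^2$. By (4),

$$\tfrac34(T+s)\preceq\hat T+s\preceq\tfrac54(T+s)\qquad(s\ge\tau_*).$$

Let $\pi_z$ be the spectral measure of $\hat T$ at $K(z,\cdot)$. On $(0,\infty)$ it consists of the masses $\hat\mu_i\phi_i(z)^2$ at the points $\hat\mu_i$. Inverting the operator inequalities gives

$$\int\frac{\pi_z(dx)}{x+s}\asymp\mathcal N(s)\asymp s^{-d/(d+1)}\qquad(\tau_*\le s\le1).$$

At $s=\tau$ the integral has order $k$. For $x>B\tau$, the integrand is at most $2/(x+B\tau)$, so this range contributes $O(B^{-d/(d+1)}k)$. For $x<\tau/B$, it is at most $2B^{-1}/(x+\tau/B)$, which contributes $O(B^{-1/(d+1)}k)$. For large $B$, the middle range therefore contributes an amount of order $k$. On that range $\hat\mu_i/(\hat\mu_i+\tau)\asymp1$, so $\sum_{i\in I}\phi_i(z)^2\asymp k$. Averaging over the training inputs gives $|I|\asymp k$.

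For the other claims, put $\delta=k\log^4N/N=o(1)$. Given $\mu\in[\tau/B,B\tau]$, define

$$m_\ell=|\mu/\mu_\ell-1|+\delta,\qquad R=(c_K/\mu)^{1/(d+1)}\asymp k^{1/d}.$$

Assumption 1 gives $\mu/\mu_\ell=((\ell+O(1))/R)^{d+1}$, and the lower bound on $k$ gives $\delta\gtrsim1/R$. Thus $m_\ell\gtrsim(1+|\ell-R|)/R$ for all $\ell$, and $m_\ell\gtrsim(\ell/R)^{d+1}$ for $\ell\ge2R$. It follows that

$$\sum_\ell\frac{(1+\ell)^s}{m_\ell}\lesssim R^{s+1}\log N\qquad(0\le s\le d-1).\tag{6}$$

The case $s=d-1$ shows that Lemma 1 applies. We apply it simultaneously on a grid of $O(1/\delta)$ values of $\mu$, fine enough that every point of $[\tau/B,B\tau]$ is within relative distance $\delta/4$ of a grid point.

Fix $i\in I$ and a grid point with $|\hat\mu_i/\mu-1|\le\delta/4$. Put $\Delta_\ell=\hat\mu_i/\mu_\ell-1$. Then $|\Delta_\ell|+\delta\ge\frac34m_\ell$. Testing (1) against $h=\sum_\ell\operatorname{sign}(\Delta_\ell)\Pi_\ell\phi_i$ gives

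$$\tfrac34\|\phi_i\|_m^2-\delta\|\phi_i\|^2\le\sum_\ell|\Delta_\ell|\,\|\Pi_\ell\phi_i\|^2=\langle h,\phi_i\rangle_X-\langle h,\phi_i\rangle\le\tfrac14\|\phi_i\|_m^2.$$

Hence $\|\phi_i\|_m^2\le2\delta\|\phi_i\|^2$. Also, the degrees with $|\Delta_\ell|>\frac12$ carry mass at most $\delta\|\phi_i\|^2$, which with (5) proves claim 3.

Sogge's theorem [16] states that $\|Y\|_{L^p}\lesssim(1+\ell)^{1/p}\|Y\|$ for every harmonic $Y$ of degree $\ell$. By Cauchy–Schwarz and (6),

$$\|\phi_i\|_{L^p}^2\lesssim\|\phi_i\|_m^2\sum_\ell\frac{(1+\ell)^{2/p}}{m_\ell}\lesssim\delta R^{1+2/p}\log N.$$

Since $R^{1+2/p}\asymp k^{2/(d+1)}$, this is claim 2. ∎

**Remark 1.** A normalized bump of width $k^{-1/d}$ has squared $L^p$ norm of order $k^{2/(d+1)}$. Theorem 1 gains a factor $k/N$ over this, up to logarithms. The gain forces many training directions to be active at a typical validation point.

### 4.2 Stalling of Modified NGD

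We first control the size of the directions. By (1), $\langle Y_{\ell m},\phi_i\rangle_X=(\hat\mu_i/\mu_\ell)\langle Y_{\ell m},\phi_i\rangle$. Given the training inputs, the independent Gaussian components $\Pi_\ell f_0$ therefore satisfy

$$\operatorname{Var}\langle\Pi_\ell f_0,\phi_i\rangle_X=\nu_\ell\,(\hat\mu_i/\mu_\ell)^2\,\|\Pi_\ell\phi_i\|^2.\tag{7}$$

Put $\mathcal E_m=\sum_{i\le m}a_i^2/\hat\mu_i$. By (1), $\|\sum_ic_iw_i\|_{\mathcal H}^2\le\mathcal E_N$ whenever all $|c_i|\le1$.

**Lemma 2.** For a constant $C_0$ depending only on $K$,

$$\mathbb E\,\mathcal E_m\le C_0\sigma^2N^{1+1/d}+O(m^{1-2/d}\log N).$$

Moreover, $\sum_i\|w_i\|^2+\|\sum_iw_i\|^2\prec1$, and the same holds with $\|\cdot\|_Z$.

The proof is in the Supplementary Material. The next lemma is deterministic. It says that if tiny weights can fit the validation set, then the algorithm fits it before any large direction has moved appreciably.

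**Lemma 3.** Let $\varepsilon,\delta_0>0$, and put

$$M=\sum_i\|w_i\|_Z^2+\|e_0\|_Z\Big\|\sum_iw_i\Big\|_Z,\qquad \bar U=\delta_0\exp(8\|e_0\|_Z^2/\varepsilon).$$

Suppose that $\bar U\le\frac12$ and $\bar UM\le\varepsilon/4$. Suppose also that some weights $|c_i|\le\delta_0$ satisfy $\|e_0\|_Z\|e_0-\sum_ic_iw_i\|_Z\le\varepsilon/4$. Then $\hat{\mathcal R}(f_\infty)\le\varepsilon$, and $\sup_ts_i(t)\le\bar U$ for every $i$ with $\|w_i\|_Z>4\sqrt\varepsilon$.

*Proof.* Let $t_*$ be the first time with $\|e_t\|_Z^2\le\varepsilon$, and let $U_t=\delta_0+\sum_{t'<t}\eta_{t'}$. We show by induction that $U_t\le\bar U$ for $t\le t_*$.

Suppose that $t<t_*$ and $U_t\le\bar U$. Since $s_i(t)\le U_t-\delta_0$, we have $r_i\ge\frac12$ and $|c_i-s_i|\le U_t$. Put $H_t=\sum_i|\langle e_t,w_i\rangle_Z|$. Pair the identity

$$e_t=\Big(e_0-\sum_ic_iw_i\Big)+\sum_i(c_i-s_i)w_i$$

with $e_t$. Since $\|e_t\|_Z\le\|e_0\|_Z$, we get $\varepsilon<\varepsilon/4+U_tH_t$. By (2) and the identity $2x_+=|x|+x$,

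$$\sum_iG_i(t)_+\ge\frac12\sum_i\Big(2(\langle e_t,w_i\rangle_Z)_+-\|w_i\|_Z^2\Big)\ge\frac{H_t-M}2\ge\frac{\varepsilon}{4U_t}.$$

The same bound holds at all earlier times. Summing (3) gives $\sum_{t'\le t}\eta_{t'}/U_{t'}\le8\|e_0\|_Z^2/\varepsilon$. Therefore

$$U_{t+1}=\delta_0\prod_{t'\le t}(1+\eta_{t'}/U_{t'})\le\bar U.$$

This completes the induction. Since $\sum_t\eta_t=\infty$, the time $t_*$ is finite, and $\|e_t\|_Z\le\sqrt\varepsilon$ from then on. If $\|w_i\|_Z>4\sqrt\varepsilon$ and $r_i\ge\frac12$, then

$$G_i(t)\le r_i\|w_i\|_Z\big(2\sqrt\varepsilon-r_i\|w_i\|_Z\big)<0.$$

Such a direction is thus cut at every step from $t_*$ onward. ∎

We call the validation set *$b$-small* if either

- $\sigma>0$ and $n\le N/\log^bN$, or
- $\sigma=0$, $d\ge6$ and $n\le N^{\gamma_d}/\log^bN$.

**Lemma 4.** For every $q>0$ there is $b=b(d,q)$ with the following property. If the validation set is $b$-small, there are weights $|c_i|\le\delta_0:=\log^{-q}N$ with $\|e_0-\sum_ic_iw_i\|_Z=o_P(1)$.

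*Proof.* **Choice of a block.** Take $b\ge15$ and $\Lambda=\log^{b/3}N$.

- If $\sigma>0$, set $k=N/\Lambda$ and $\underline a=N^{-1/2}$.
- If $\sigma=0$, set $k=N^\kappa/\Lambda$ and $\underline a=k^{-(d+3)/(2d)}$, where $\kappa=(d^2+d)/(d^2+d+6)$.

Since $\kappa>d/(d+1)$ for $d\ge6$, Theorem 1 applies in both cases. Put $L=k^{1/2}(k/N)^{(d+1)/4}$. Then

$$\frac nk\le\Lambda^{-2},\qquad\frac{\sqrt n+L}{k\underline a}\le2\Lambda^{-1/4}.\tag{8}$$

Indeed, with noise, $\sqrt n/(k\underline a)\le\Lambda^{-1/2}$ and $L/(k\underline a)=\Lambda^{-(d-1)/4}$. Without noise, both ratios are at most $\Lambda^{-1}$, because $\gamma_d=\kappa(d-3)/d$ and $3\kappa/(2d)=(1-\kappa)(d+1)/4$.

**Fitting with unrestricted weights.** Let $f_0^{\rm lo}=\sum_{\ell\le\log N}\Pi_\ell f_0$ and $\tilde e_j=f_0^{\rm lo}(z_j)-y_j'$. Then $\mathbb E\|e_0-\tilde e\|_Z^2=\sum_{\ell>\log N}D_\ell\nu_\ell\to0$.

For the rest of the proof, condition on the training inputs and on $f_0^{\rm lo}$. We may assume the conclusions of Theorem 1. Since $\|f_0^{\rm lo}\|_\infty\lesssim\|f_0\|\log^{d/2}N$, we may also assume $\|f_0^{\rm lo}\|_\infty\le\log^dN$. Thus $\mathbb E[|\tilde e_j|^3\mid z_j]\lesssim\log^{3d}N$.

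Define vectors in $\mathbb R^I$ by

$$\Phi(z)=(\phi_i(z))_{i\in I},\qquad\zeta_j=\frac{\tilde e_j\Phi(z_j)}{|\Phi(z_j)|^2},\qquad\beta=\sum_{j\le n}\zeta_j.$$

We have $|\Phi|^2\asymp k$, and $\mathbb E\,\Phi\Phi^\top\preceq3\,\mathrm{Id}$ by (5). Hence $\mathbb E|\zeta_j|^2\prec1/k$. Pairing with a unit vector and using Cauchy–Schwarz gives $|\mathbb E\zeta_j|\prec1/k$. Now $\zeta_j\cdot\Phi(z_j)=\tilde e_j$, and $\beta-\zeta_j$ is independent of $z_j$. Therefore

$$\mathbb E\Big\|\sum_{i\in I}\beta_i\phi_i-\tilde e\Big\|_Z^2\le3\,\mathbb E|\beta-\zeta_1|^2\prec\frac nk.\tag{9}$$

**Removing the large weights.** Let $\mathcal B=\{i\in I:|\beta_i|>\delta_0|a_i|\}$. If we condition also on the validation set, $\beta$ is fixed and $a_i$ is Gaussian with standard deviation $\gtrsim\underline a$. With noise, this holds because the training noise contributes variance $\sigma^2/N$. Without noise, it follows from (7) and claim 3 of Theorem 1, since the degrees in that claim have order $k^{1/d}\gg\log N$. Consequently

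$$\mathbb E\sum_{i\in\mathcal B}\beta_i^2\lesssim\sum_{i\in I}\mathbb E\chi(\beta_i),\qquad\chi(x)=x^2\min\Big(1,\frac{|x|}{\delta_0\underline a}\Big).$$

Put $s=1/d\le\min(1,p-2)$. Since $p/(p-2)=(d+1)/2$, Hölder's inequality and claim 2 give

$$\int|\phi_i|^{2+s}\lesssim\|\phi_i\|_{L^p}^{s(d+1)/2}\prec L^s.$$

Rosenthal's inequality [17] bounds the absolute moment of order $2+s$ of a sum of independent centered variables. Up to a constant, the bound is the variance to the power $1+s/2$ plus the sum of the individual moments. Uniformly in $i\in I$, it yields

$$\mathbb E|\beta_i-\mathbb E\beta_i|^{2+s}\prec k^{-2-s}\,n\,(\sqrt n+L)^s.$$

Furthermore, $\chi(x+x')\le8\chi(x)+8\chi(x')\le8|x|^{2+s}(\delta_0\underline a)^{-s}+8x'^2$. Using $|I|\asymp k$ and $|\mathbb E\beta|\prec n/k$, we obtain

$$\mathbb E\sum_{i\in\mathcal B}\beta_i^2\prec\frac nk\left[\Big(\frac{\sqrt n+L}{\delta_0k\underline a}\Big)^s+\frac nk\right].$$

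For independent positive semidefinite $D\times D$ matrices of norm at most $A$, the expected norm of the sum is at most $e-1$ times the norm of its mean plus $A\log D$ [18, Theorem 5.1.1]. Hence $\|\sum_j\Phi(z_j)\Phi(z_j)^\top\|\prec k$. By (8),

$$\Big\|\sum_{i\in\mathcal B}\beta_i\phi_i\Big\|_Z^2\prec\big(\Lambda^{-1/4}\log^qN\big)^{1/d}+\Lambda^{-2}.$$

The hidden logarithmic exponents do not depend on $b$. For large $b$, this error and (9) are therefore $o_P(1)$. Take $c_i=\beta_i/a_i$ on $I\setminus\mathcal B$, and $c_i=0$ elsewhere. ∎

For fixed $\rho>0$, let $I_\rho=\{i:\hat\mu_i\ge\rho\}$ be the set of leading directions. Since $\sum_i\hat\mu_i=K(x,x)$, its size is bounded. For $i\in I_\rho$, both $\|\phi_i\|_{\mathcal H}$ and $\|\phi_i\|_\infty$ are $O(\rho^{-1/2})$. By (1) and Bessel's inequality,

$$\sum_{i\notin I_\rho}\langle\psi,\phi_i\rangle_X^2\le\rho\|\psi\|_{\mathcal H}^2\qquad(\psi\in\mathcal H).\tag{10}$$

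The expected squared Hilbert–Schmidt norm of $\hat T-T$ is at most $K(x,x)^2/N$, so

$$\sup_{\|h\|_{\mathcal H},\|h'\|_{\mathcal H}\le1}|\langle h,h'\rangle_X-\langle h,h'\rangle|=O_P(N^{-1/2}).\tag{11}$$

The same holds for $Z$ with $n^{-1/2}$. In particular, $\|\phi_i\|_Z=1+o_P(1)$ uniformly over $I_\rho$.

**Corollary 1.** There is $b=b(d)$ such that, for a $b$-small validation set and every fixed $\rho>0$,

$$\hat{\mathcal R}(f_\infty)=o_P(1),\qquad\sup_t\sum_{i\in I_\rho}s_i(t)|a_i|=o_P(1).$$

*Proof.* We have $\|e_0\|_Z=O_P(1)$. By Lemma 2, we can choose $q=q(d)>0$ with $M\log^{-q}N=o_P(1)$. Take $b$ from Lemma 4. For each fixed $\varepsilon$, the hypotheses of Lemma 3 then hold with probability tending to one, and $\bar U=o_P(1)$. Every $i\in I_\rho$ thus has either $\sup_ts_i(t)\le\bar U$ or $|a_i|\le5\sqrt\varepsilon$. Let $\varepsilon\to0$. ∎

### 4.3 Generalization error

In the following proofs, $\psi=\sum_{\ell\le\ell_0}\Pi_\ell g\in\mathcal H$ with $\ell_0$ fixed. Almost surely $\|g\|>0$, and $\|g-\psi\|\to0$ as $\ell_0\to\infty$.

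**Theorem 2 (noisy labels).** Let $d\ge2$ and $\sigma>0$. There is $b=b(d)$ such that the following hold.

(a) If $n\le N/\log^bN$, then $\hat{\mathcal R}(f_\infty)=o_P(1)$. Moreover, for every $\varepsilon>0$ there is $C=C(\varepsilon,K)$ such that, for large $N$, with probability at least $1-\varepsilon$,

$$\inf_t\|f_t-f^\star\|\ge\|g\|\,\Big(1+C\big(\sigma/\|g\|\big)^{d/(d+1)}\Big)^{-d-2}.$$

(b) If $n\ge N\log^bN$, then $\inf_t\hat{\mathcal R}(f_t)\ge\sigma^2-o_P(1)$.

*Proof.* (a) The first assertion is in Corollary 1. Put $F_t=f_0-f_t$. By (10),

$$|\langle F_t,\psi\rangle_X|\le\|\psi\|_X\sum_{i\in I_\rho}s_i|a_i|+\Big(\rho\sum_ia_i^2\Big)^{1/2}\|\psi\|_{\mathcal H}.$$

Apply Corollary 1 and then let $\rho\to0$. For $h_t=\psi-F_t$, this gives $\langle h_t,\psi\rangle_X=\|\psi\|^2+o_P(1)$ uniformly in $t$.

We transfer this identity to the true distribution. For any $\tau>0$ determined by $f_0$, expanding $h\in\mathcal H$ in harmonics gives

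$$|\langle h,\psi\rangle_X-\langle h,\psi\rangle|\le Q\big(\|h\|+\sqrt\tau\|h\|_{\mathcal H}\big),\qquad Q^2=\sum_{\ell,m}\frac{\mu_\ell}{\mu_\ell+\tau}\big(\langle Y_{\ell m},\psi\rangle_X-\langle Y_{\ell m},\psi\rangle\big)^2.$$

Since $\sum_mY_{\ell m}^2=D_\ell$, we have $\mathbb E[Q^2\mid f_0]\le\|\psi\|^2\mathcal N(\tau)/N$.

Take $\tau=(x^{2d}N)^{-(d+1)/d}$, where $x>0$ will depend only on $f_0$. Then $\mathcal N(\tau)/N\lesssim x^{2d}$. Also $\|h_t\|_{\mathcal H}\le\|\psi\|_{\mathcal H}+\mathcal E_N^{1/2}$. By Lemma 2 and Markov's inequality, with probability at least $1-\varepsilon/2$, all $t$ satisfy

$$\|\psi\|\le(1+C_1x^d)\|h_t\|+C_1\sigma/x+o_P(1),$$

where $C_1=C_1(\varepsilon,K)$. Next, $\|h_t\|\le\|f_t-f^\star\|+\|g-\psi\|$. For large $\ell_0$ and then large $N$, the error $(2+C_1x^d)\|g-\psi\|+o_P(1)$ is at most $\sigma/x$ with probability at least $1-\varepsilon/2$. With $C=C_1+1$, we conclude that

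$$\|g\|\le(1+Cx^d)\|f_t-f^\star\|+C\sigma/x\qquad\text{for all }t.$$

Put $v=(\sigma/\|g\|)^{d/(d+1)}$ and choose $x=v^{1/d}(1+Cv)$. Then $\|g\|-C\sigma/x=\|g\|/(1+Cv)$ and $1+Cx^d\le(1+Cv)^{d+1}$. This proves (a).

(b) Let $\xi'$ be the standardized validation noise. For every $t$,

$$\hat{\mathcal R}(f_t)\ge\sigma^2\|\xi'\|_Z^2-2\sigma\Big(|\langle\xi',g\rangle_Z|+\sum_i|\langle\xi',w_i\rangle_Z|\Big).$$

Given $f_0$ and the training set, the bracket has mean at most $(\|g\|+\sum_i\|w_i\|)/\sqrt n$. By Lemma 2 and Cauchy–Schwarz, this is $\prec\sqrt{N/n}$. ∎

**Remark 2.** The lower bound in (a) does not decrease with $N$, and it tends to the initial error $\|g\|$ as $\sigma\to0$. With a small fixed amount of label noise and enough training data, the method therefore learns almost nothing, although its validation loss falls below the Bayes risk.

Without label noise, the roughness of the random initial function takes over the role of the noise.

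**Theorem 3 (noiseless labels).** Let $d\ge2$ and $\sigma=0$. Ordinary NGD is consistent, and there is $b=b(d)$ such that the following hold.

(a) If $d\ge6$ and $n\le N^{\gamma_d}/\log^bN$, then $\hat{\mathcal R}(f_\infty)=o_P(1)$ and $\sup_t\|f_t-f_0\|=o_P(1)$.

(b) If $n\ge(1+N^{1-3/d})\log^bN$, then $f_\infty$ is consistent.

*Proof.* Lemma 2 gives $\tau_*\mathcal E_N=o_P(1)$ and $\mathcal E_N/N=o_P(1)$. Since $a_i=\langle g,\phi_i\rangle_X$, inequalities (5) and (10) give

$$\sup_{|c_i|\le1}\Big\|\sum_{i\notin I_\rho}c_iw_i\Big\|^2\le4\|g-\psi\|^2+4\rho\|\psi\|_{\mathcal H}^2+o_P(1).\tag{12}$$

The right side becomes arbitrarily small in probability on taking $\ell_0$ large, then $\rho$ small, then $N$ large.

The function $\sum_iw_i$ equals $g$ on the training inputs. Thus (4) gives $\|\sum_iw_i-\psi\|^2\le2\|g-\psi\|^2+o_P(1)$. Letting $\ell_0\to\infty$ shows that $\|g-\sum_iw_i\|=o_P(1)$, so ordinary NGD is consistent.

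Part (a) follows from Corollary 1, (5) and (12).

For (b), we first bound $\sum_j\|w_j\|$. By (4) and the min–max principle, $2\hat\mu_j+\tau_*\lesssim j^{-(d+1)/d}\log^5N$ for $j\le N$. By (5),

$$\|w_j\|\lesssim j^{-(d+1)/(2d)}\,|a_j|\,\hat\mu_j^{-1/2}\log^3N.$$

By Cauchy–Schwarz and Lemma 2, the sum of these upper bounds over $m/2<j\le m$ has mean $O(m^{(d-3)/(2d)}\log^4N)$. Summing over dyadic blocks gives

$$\sum_j\|w_j\|\prec1+N^{(d-3)/(2d)}.\tag{13}$$

Now $e_t=(g-\sum_jw_j)+\sum_jr_jw_j$, and $\langle\sum_jr_jw_j,\phi_i\rangle_X=r_ia_i$. For $i\in I_\rho$, (11) therefore yields

$$|\langle e_t,\phi_i\rangle_Z-r_ia_i|\le\Big\|g-\sum_jw_j\Big\|_Z\|\phi_i\|_Z+\sum_j|\langle w_j,\phi_i\rangle_Z-\langle w_j,\phi_i\rangle|+O_P\big(\sqrt{\mathcal E_N/N}\big).$$

The right side does not depend on $t$. Its first term is $o_P(1)$ by independence of the validation set, and so is its last. The middle term has conditional mean at most $\|\phi_i\|_\infty\sum_j\|w_j\|/\sqrt n$, which is $o_P(1)$ by (13).

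Let $\omega=o_P(1)$ be the maximum of the right side over $I_\rho$. With probability tending to one, $\|\phi_i\|_Z^2\le\frac32$ on $I_\rho$. Then (2) gives

$$G_i(t)\ge\tfrac12r_i^2a_i^2-2\omega r_i|a_i|.\tag{14}$$

Direction $i$ is thus preserved as long as $r_i|a_i|\ge4\omega$. Since $\sum_t\eta_t=\infty$, we get $r_i(\infty)|a_i|\le4\omega$ for all $i\in I_\rho$. Finally,

$$f_\infty-f^\star=\Big(g-\sum_jw_j\Big)+\sum_jr_j(\infty)w_j,$$

and (12) controls the remaining directions. ∎

## 5 Insights on existing ways of choosing training directions

**More training data can hurt.** Let $\sigma=0$ and $d\ge6$. By Theorem 3, Modified NGD is consistent with $N=n$. With the same validation set and $N=n^3$ correctly labeled training points, it learns nothing, because $\gamma_d\ge7/16>1/3$.

**Evaluating the criterion once.** Without noise, the failure is caused by repeating the test. The predictor $f_0-\sum_{i:\,G_i(0)\ge0}w_i$ is consistent for every $n\to\infty$. Indeed, the law of large numbers in $\mathcal H$, applied to $g(x)K(x,\cdot)$, gives $\langle g,\phi_i\rangle_Z-a_i=o_P(1)$ uniformly over $I_\rho$. Hence (14) holds at $t=0$ with some $\omega=o_P(1)$. Every leading direction that is cut then has $|a_i|\le4\omega$, and (12) completes the argument.

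**Cutting small eigenvalues.** This baseline, which [1] compares with its criterion, is consistent for every $\sigma\ge0$ without any validation set. Take $\rho=1/\log N$ and $F=\sum_{i\in I_\rho}w_i$. Then $|I_\rho|\lesssim\log N$ and $\|F\|_{\mathcal H}^2=O_P(\log N)$. By (10),

$$\|F-\psi\|_X\le\|g-\psi\|_X+\sqrt\rho\,\|\psi\|_{\mathcal H}+O_P\big(\sigma\sqrt{|I_\rho|/N}\big).$$

Applying (4) and letting $\ell_0\to\infty$ gives $\|F-g\|=o_P(1)$.

## 6 Conclusion

When the criterion of Modified NGD is re-evaluated on a validation set, the size of that set is dictated by the size of the training set. With noise, we located the memorization threshold at $n=N$ up to logarithms and proved inconsistency below it. Without noise and for $d\ge6$, we determined the exponent needed for consistency up to a factor $1+6/(d^2+d)$.

We have not closed this last gap, proved a noiseless lower bound for $d=4,5$, or decided consistency in the noisy case above the threshold. The results are asymptotic and assume infinite width and admissible learning rates. They do not cover the one-dimensional experiments of [1].

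## Supplementary Material

### Verification of Assumption 1 for ReLU networks

With He scaling in the hidden layers and bias variance $\sigma_b^2>0$, the covariance $C_l$ and the NTK $K_l$ satisfy the following recursion [2, 3]. Start from $C_1=K_1=x\cdot x'+\sigma_b^2$, put $q_l=C_l(x,x)$ and $\cos\vartheta_l=C_l/q_l$, and set

$$C_{l+1}=\frac{q_l}\pi\big(\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l\big)+\sigma_b^2,\qquad K_{l+1}=C_{l+1}+\Big(1-\frac{\vartheta_l}\pi\Big)K_l.$$

Let $r=|x-x'|\in[0,2]$. We claim that $q_l-C_l$ is smooth on $[0,2]$, lies in $(0,2q_l)$ for $r>0$, and equals $r^2/2-c_lr^3+O(r^4)$. This holds for $l=1$ with $c_1=0$. If it holds for $l$, then $\vartheta_l=2\arcsin\sqrt{(q_l-C_l)/(2q_l)}$ is smooth on $[0,2]$, with $\vartheta_l'(0)>0$. The identity

$$q_{l+1}-C_{l+1}=q_l-C_l-\frac{q_l}\pi(\sin\vartheta_l-\vartheta_l\cos\vartheta_l)$$

then gives the claim for $l+1$, with $c_{l+1}>c_l$. Also,

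$$K_{l+1}'(0)=K_l'(0)-\vartheta_l'(0)K_l(0)/\pi<0.$$

For $l\ge2$, the first odd power in the Taylor expansion is therefore $r$ for $K_l$ and $r^3$ for $C_l$.

Even powers of $r$ are polynomials in $x\cdot x'$ and affect only finitely many degrees. For odd $j$, the Funk–Hecke and Rodrigues formulas give the classical eigenvalues of the kernel $r^j$:

$$c_{j,d}\,\frac{\Gamma(\ell-j/2)}{\Gamma(\ell+d+j/2)}=c_{j,d}\,\ell^{-d-j}\big(1+O(1/\ell)\big),\qquad c_{j,d}\ne0.$$

A Taylor remainder of order $J$ is $C^{J-1}$ on the sphere, so repeated application of the Laplacian bounds its eigenvalues by $O(\ell^{2-J})$. Taking $J$ large proves both asymptotic formulas. The leading constants are positive because the kernels are positive semidefinite.

Finally, the recursion shows that $K_l$ is a power series in $x\cdot x'$ with nonnegative coefficients. The kernel $(x\cdot x')^j$ has positive eigenvalues exactly in the degrees $\ell\le j$ of the same parity as $j$. Thus $\mu_{\ell+2}>0$ implies $\mu_\ell>0$, and all $\mu_\ell$ are positive. ∎

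### Proof of Lemma 1

We use the intrinsic Bernstein inequality [18, Theorem 7.7.1]. If $A_j$ are independent, centered and self-adjoint, with $\|A_j\|\le A$ and $\sum_j\mathbb EA_j^2\preceq V$, then

$$\mathbb P\Big(\Big\|\sum_jA_j\Big\|>x\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Ax/3}\Big)\qquad\big(x\ge\|V\|^{1/2}+A/3\big).$$

It extends to the operators below by finite-rank truncation.

Let $\Psi(x)=(Y_{\ell m}(x)/\sqrt{m_\ell})_{\ell,m}$. Then $|\Psi(x)|^2=S:=\sum_\ell D_\ell/m_\ell$ for every $x$, and $\mathbb E\,\Psi\otimes\Psi=\operatorname{diag}(1/m_\ell)$. Take

$$A_j=\frac1N\big(\Psi(x_j)\otimes\Psi(x_j)-\mathbb E\,\Psi\otimes\Psi\big),\qquad A=\frac SN,\qquad V=\frac SN\operatorname{diag}(1/m_\ell).$$

Both $A$ and $\|V\|$ are at most $\log^{-2}N$, and $\operatorname{tr}V/\|V\|\le3N$. Hence $\|\sum_jA_j\|\le\frac14$ except with probability at most $24Ne^{-c\log^2N}\le N^{-2}$. Evaluating this operator on the coefficient vectors of $h$ and $h'$, weighted by $\sqrt{m_\ell}$, proves the lemma. ∎

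### Proof of Lemma 2

The initial function and the training noise are centered and independent. Thus $\mathbb E\,\mathcal E_m$ is the sum of the contributions of $f^\star$, $f_0$ and the noise. By (1), the functions $\tilde\phi_i=\sqrt{\hat\mu_i}\,\phi_i$ are orthonormal in $\mathcal H$.

The target contributes $\sum_{i\le m}\langle f^\star,\tilde\phi_i\rangle_{\mathcal H}^2\le\|f^\star\|_{\mathcal H}^2$.

By (7), the initial function contributes $\sum_{i\le m}\langle\tilde\phi_i,W\tilde\phi_i\rangle_{\mathcal H}$, where $W=\sum_\ell(\nu_\ell/\mu_\ell)\Pi_\ell$. Since $\nu_\ell/\mu_\ell\lesssim(1+\ell)^{-2}$, the $j$th largest eigenvalue of $W$ is $O(j^{-2/d})$. Ky Fan's inequality bounds the contribution by a constant times $\sum_{j\le m}j^{-2/d}\lesssim m^{1-2/d}\log N$.

The noise contributes at most $\sigma^2\,\mathbb E\operatorname{tr}\mathbf K^{-1}$. The entry $(\mathbf K^{-1})_{jj}$ is the least squared $\mathcal H$ norm of a function equal to $1$ at $x_j$ and $0$ at the other training inputs. Let $\epsilon_j$ be the distance from $x_j$ to its nearest neighbor, capped at $1$. A smooth bump of radius $\epsilon_j$ has squared $H^s$ norm $O(\epsilon_j^{d-2s})$, by scaling for integer $s$ and interpolation otherwise. Taking $s=(d+1)/2$ gives $(\mathbf K^{-1})_{jj}\lesssim1/\epsilon_j$. Since $\mathbb P(\epsilon_j<\epsilon)\lesssim N\epsilon^d$ and $d\ge2$, we have $\mathbb E\epsilon_j^{-1}\lesssim N^{1/d}$. This proves the first assertion.

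By (5), both $\sum_i\|w_i\|^2$ and $\|\sum_iw_i\|^2$ are at most $2\sum_ia_i^2+\tau_*\mathcal E_N\prec1$. These two quantities are the conditional means of their validation counterparts, so Markov's inequality gives the last assertion. ∎
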